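# Random Versus Deterministic Scans for Positively Associated Gibbs Samplers at Low Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the total variation convergence times of random-scan and deterministic-scan Gibbs samplers, for positively associated (MTP₂) targets on finite subsets of $\mathbf Z^d$ with $d$ large. We first exhibit such a target for which *every* deterministic scan is slower than random-scan by a factor of order at least $d^{1/3}$. We then consider all MTP₂ targets which, like the discrete staircase of Roberts and Rosenthal, have sharply peaked conditional distributions and a single coordinatewise mode. For each of them, all but a fraction $1/d$ of the scan orders are at most $O(\log d)$ times faster, and at most $O(d^{1/3}\log^{4/3}d)$ times slower, than random-scan. Within this class, the factor $\log d$ and the exponent $1/3$ are both best possible.

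**Keywords.** Gibbs sampler, convergence time, random scan, deterministic scan, positive association, monotone system

## 1. Introduction.

A Gibbs sampler explores a $d$-dimensional distribution $\pi$ by redrawing one coordinate at a time from its conditional distribution. The user must decide whether to pick the coordinates independently and uniformly (random-scan), or to sweep through them repeatedly in a fixed order (deterministic-scan). A long-standing problem is to identify properties of $\pi$ which determine the better choice (see e.g. Diaconis, 2013).

One candidate is positive association. For Gaussian targets with non-negative partial correlations, Roberts and Sahu (1997) proved that deterministic-scan has the better asymptotic rate. Roberts and Rosenthal (2016) proposed a similar rule of thumb for non-Gaussian targets, on the evidence of several examples. On their negatively correlated *pyramid*, deterministic-scan loses a factor of order $d^2$. On their positively associated *staircase*, all fixed orders need the same number of sweeps, and they beat random-scan by a factor which is asymptotically at least 2. They asked whether this factor might grow like $\log d$, and left open the problem of finding a general result.

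Much has since been learned about arbitrary targets. Gaitonde and Mossel (2024) showed that the pyramid's factor $d^2$ is the worst possible for spectral gaps; see Kwon (2026) for spectral comparisons in both directions. He et al. (2016) constructed a target, with no association requirement, on which every order gains a factor $d$. Two of their other examples are positively associated. In the "sequence of dependencies", a special order gains a factor $d$. In the "two islands" (after reversing one block of coordinates), special orders lose a factor $d$. In both, however, there are other orders which are comparable to random-scan.

For positively associated targets, the closest general comparisons are those of Peres and Winkler (2013), for monotone systems started from the top state. They showed that a deterministic scan loses at most a factor $O(\sqrt{\Delta d})$, where $\Delta$ is the maximum degree of the interaction graph. They also showed that on bipartite graphs the alternating scan gains at most $2\log d$. Without restrictions on the graph, their bounds are of order $d$ in both directions.

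In this paper we show that positive association does not guarantee even one efficient scan order. We also replace the staircase comparison by a two-sided theorem for a whole class of targets, which we call *cold*. These are the MTP₂ targets with finite support, sharply peaked conditionals, and a single coordinatewise mode. Their interaction graphs are unrestricted.

All times are counted in single-coordinate updates. The *convergence time* of a scan is the least $t$ for which $\|\mathcal L(X_t)-\pi\|_{TV}\le 1/4$ from every starting state. We denote it by $t_R$ for random-scan, and by $t_\sigma$ for the deterministic scan with order $\sigma$. The letters $c$ and $C$ denote positive absolute constants, and $d$ is always assumed to exceed a suitable absolute constant.

Section 2 defines cold targets and reduces their samplers to a monotone iteration. Section 3 presents a "relay" example for which $t_R=O(d\log d)$, while $t_\sigma>d^{4/3}\log d$ for every $\sigma$. Section 4 proves our main result (Conclusion 6): for every cold target, all but a fraction $1/d$ of the orders satisfy
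$$\frac{c}{\log d}\;\le\;\frac{t_\sigma}{t_R}\;\le\;C\,d^{1/3}(\log d)^{4/3}.$$
The relay is cold, so the exponent $1/3$ is sharp. Section 5 gives a "plateau" example in which every order attains the lower bound up to a constant. Section 6 discusses what remains open.

## 2. The Low-Temperature Case.

### 2.1. Cold targets.

Let $\pi$ have finite support $\mathcal X\subset\mathbf Z^d$, on which each coordinate takes at least 2 and at most $q$ values. We label the values of each coordinate $0,1,2,\ldots$ in increasing order. Vectors are ordered coordinatewise, with maximum $\vee$ and minimum $\wedge$, and $x_{-i}$ denotes $x$ without its $i^{\rm th}$ coordinate. We call $\pi$ *cold* if the following hold.

**(A1)** $\pi(x\vee y)\,\pi(x\wedge y)\ge\pi(x)\,\pi(y)$ for all $x,y$.

**(A2)** For each $x\in\mathcal X$ and each $i$, the conditional distribution of coordinate $i$ given $x_{-i}$ puts mass at least $1-(dq)^{-3}$ on a single value $F_i(x)$.

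**(A3)** Exactly one state $x^*\in\mathcal X$ has $F_i(x^*)=x_i^*$ for all $i$.

Condition (A1) is the MTP₂ property, which implies positive association (Fortuin et al., 1971). For Gaussian densities it amounts to non-negative partial correlations.

Our examples will have the form $\pi\propto e^{\beta H}$ on a set closed under $\vee$ and $\wedge$. Then (A1) holds if $H$ is *supermodular*, i.e. $H(x\vee y)+H(x\wedge y)\ge H(x)+H(y)$. If $H$ is integer-valued and has a unique maximiser in each coordinate when the others are fixed, then (A2) holds whenever
$$\beta\ \ge\ 4\log(dq).\tag{1}$$
In particular, the staircase of Roberts and Rosenthal (2016) is cold. It has $H=\sum_ix_i$, $\beta=d$ and $q=d+1$, and every non-maximal staircase can be raised in some coordinate.

### 2.2. The modal chain.

Let $\pi$ be cold. The *modal chain* $\{Y_t\}$ uses the same start and the same coordinate choices as $\{X_t\}$, but always gives coordinate $i$ the value $F_i$. Roberts and Rosenthal analysed the staircase through this chain, and we now justify doing so in general.

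First, as in Topkis (1978), for $x,y\in\mathcal X$ we have
$$x_{-i}\le y_{-i}\quad\Longrightarrow\quad F_i(x)\le F_i(y).\tag{2}$$
Indeed, let $x'$ and $y'$ be the results of the modal update of coordinate $i$. If $F_i(x)>F_i(y)$, then $\pi(x'\wedge y')<\pi(x')$ and $\pi(x'\vee y')<\pi(y')$, contrary to (A1).

By (A1), $\mathcal X$ has a least state, namely $0$, and a greatest state. The inequalities $x_i\le F_i(x)$, $1\le i\le d$, hold at $x=0$, and by (2) they are preserved by modal updates. So the modal chain from $0$ is non-decreasing, and by (2) it stays below $x^*$. Symmetrically, the chain from the greatest state is non-increasing and stays above $x^*$. The chain from any other state lies between these two.

Let $N^\uparrow$ and $N^\downarrow$ be the times at which the two extreme chains reach $x^*$. Each chain moves at most $dq$ times, and by (A3) some coordinate can move it until it reaches $x^*$. Hence both times are at most $d^2q$ under any fixed order, and have mean at most $d^2q$ under random-scan.

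By (A2), $\mathbf P(X_t\ne Y_t)\le t(dq)^{-3}$, which is at most $0.01$ for $t\le 11d^2q$. Running a fixed order from stationarity for $d^2q$ updates therefore shows that $\pi(x^*)\ge0.99$. Thus
$$\Big|\,\|\mathcal L(X_t)-\pi\|_{TV}-\mathbf P(Y_t\neq x^*)\Big|\ \le\ 0.02,\qquad t\le 11d^2q.\tag{3}$$
This holds for any scan whose coordinate choices are made independently of the chain.

For random-scan, Markov's inequality gives $\mathbf P(Y_t\ne x^*)\le(\mathbf EN^\uparrow+\mathbf EN^\downarrow)/t$. It also shows that $\mathbf P(N^\uparrow>t)\ge1/2$ forces $t\le2d^2q$, so that (3) applies, and similarly for $N^\downarrow$.

Finally, for each $i$ there is a starting state with $x_i\neq x^*_i$. A fixed order needs $d$ updates to visit every coordinate. Random-scan misses a given coordinate during its first $\lfloor d/2\rfloor$ updates with probability at least $1/2$. Together with (3), these observations give:

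**Conclusion 1:** *For a cold target, each fixed order has $t_\sigma=\max(N^\uparrow,N^\downarrow)\ge d$. Random-scan has*
$$d/2\ <\ t_R\ \le\ 5(\mathbf EN^\uparrow+\mathbf EN^\downarrow)+1,$$
*and $t_R>t$ whenever $\mathbf P(N^\uparrow>t)\ge1/2$ or $\mathbf P(N^\downarrow>t)\ge1/2$.*

## 3. Discrete Relay Example.

A sweep never visits a coordinate twice, whereas random-scan soon revisits *some* coordinate. We now build a target on which all progress depends on such revisits.

Let $d=2n$ and let $M$ be a positive integer. The coordinates form pairs $(a_i,b_i)$, $1\le i\le n$, with $a_i\in\{0,\ldots,2M\}$ and $b_i\in\{0,\ldots,M\}$. Write $\mathrm{odd}(v)$ for the least odd integer which is at least $v$, and set
$$H(a,b)=2\sum_{i\ne j}\min\big(a_i,\mathrm{odd}(a_j)\big)+2\sum_i\min(a_i,2b_i)-\sum_i(a_i+b_i),$$
where the first sum is over ordered pairs. Let $\pi\propto e^{\beta H}$ on the full product space, with $\beta$ as in (1) for $q=2M+1$. The function $\min(f(x),g(y))$ is supermodular when $f$ and $g$ are non-decreasing, so (A1) holds.

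Raising $a_i$ from $v-1$ to $v$ increases one of the minima precisely when $v\le2b_i$, or $v\le\mathrm{odd}(a_j)$ for some $j\ne i$. In that case $H$ rises by at least 1, and otherwise it falls by 1. Similarly, raising $b_i$ from $v-1$ to $v$ increases $H$ by at least 1 if $2v-1\le a_i$, and otherwise decreases it by 1. So (A2) holds, and the modal updates are
$$a_i\leftarrow\min\Big\{2M,\ \max\big(2b_i,\ \max_{j\ne i}\mathrm{odd}(a_j)\big)\Big\},\qquad b_i\leftarrow\lceil a_i/2\rceil.\tag{4}$$

To check (A3), take a state fixed by (4), and let $v=a_i$ be its largest $a$-value. If $v$ is odd, then $2b_i=v+1$ forces $a_i>v$. If $v$ is even and less than $2M$, then (4) forces $a_j>v$ for $j\neq i$. Hence $v=2M$, and then (4) shows that the state is the greatest one. So $\pi$ is cold, with $N^\downarrow=0$.

### 3.1. Deterministic-scan version.

Suppose a sweep, in any order, begins with $a_i\le2s$ and $b_i\le s$ for all $i$. We claim that all the $a$-values remain at most $2s+1$ during this sweep.

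Indeed, $a_i\le2s$ until the sweep's only visit to $a_i$. So at that visit $b_i\le s$, whether or not $b_i$ has been updated. The other $a_j$ are at most $2s+1$ by induction, so (4) gives $a_i$ a value at most $2s+1$.

It follows that the sweep ends with all $a_i\le 2s+1$ and all $b_i\le s+1$. Hence the modal chain from $0$ has all $a_i<2M$ throughout its first $M$ sweeps. By (3), the convergence time exceeds $Md$. This argument allows the order to change from one sweep to the next.

### 3.2. Random-scan version.

Generate the updates by independent rate-one Poisson clocks, one per coordinate. Expected numbers of updates are then $d$ times the corresponding expected times.

Suppose the modal chain from $0$ has $a_j\ge2\ell$ for some $j$, where $\ell<M$. If some pair $i\ne j$ then receives updates of $a_i$, $b_i$, $a_i$ in that order, (4) gives successively
$$a_i\ge2\ell+1,\qquad b_i\ge\ell+1,\qquad a_i\ge2\ell+2.$$
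Intervening updates do no harm, since the chain is non-decreasing.

Take three consecutive time intervals of length $r=n^{-1/3}$. A given pair receives the three required updates in the respective intervals with probability $(1-e^{-r})^3\ge1/(8n)$. The pairs have independent clocks, so at least one of the $n-1$ eligible pairs does so with probability at least $1-e^{-1/16}$.

Thus each of the $M$ levels takes expected time at most $Cn^{-1/3}$. Once some $a_j=2M$, it suffices to update all the $a_i$ and then all the $b_i$, which takes expected time at most $C\log d$. By Conclusion 1, $t_R\le C(Md^{2/3}+d\log d)$. We have proved:

**Conclusion 2:** *For even $d$ and $M=\lceil d^{1/3}\log d\rceil$, the discrete relay is a strictly positive cold target with pairwise interactions, and random-scan converges in $O(d\log d)$ updates. Every scan made of complete sweeps needs more than $d^{4/3}\log d$ updates, even if the order is changed or randomly reshuffled between sweeps.*

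### 3.3. Three-valued version.

A polynomial gap persists when each coordinate has at most three values. Take $M$ groups of $n$ pairs, so that $d=2nM$, with $a_{g,i}\in\{0,1,2\}$ and $b_{g,i}\in\{0,1\}$. With the convention $a_{0,j}=2$, set
$$H=3\sum_{g=1}^M\sum_{i,j}\mathbf 1_{a_{g-1,j}=2}\,\mathbf 1_{a_{g,i}\ge1}+\sum_{g=1}^M\sum_i(3a_{g,i}b_{g,i}-a_{g,i}-b_{g,i}),$$
and take $\beta$ as in (1). This $H$ is supermodular, and its conditional modes are unique:

- The mode of $b_{g,i}$ is $\mathbf 1_{a_{g,i}\ge1}$.
- The mode of $a_{g,i}$ is 2 if $b_{g,i}=1$, or if $g<M$ and some $a_{g+1,j}\ge1$. Failing that, it is 1 if some $a_{g-1,j}=2$, and is 0 otherwise.

By induction on $g$, only the greatest state is fixed, so $\pi$ is cold.

Suppose all groups beyond the $s^{\rm th}$ are zero when a sweep begins. By induction over the updates of that sweep, group $s+1$ acquires no 2 and the later groups remain zero. The reason is again that $b_{s+1,i}$ is still 0 when $a_{s+1,i}$ is visited. So the convergence time exceeds $Md$.

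Under random-scan, once group $g-1$ contains a 2, the argument of Subsection 3.2 produces a 2 in group $g$ within expected time $Cn^{-1/3}$. When every group contains a 2, it suffices to update all the $a$'s, then all the $b$'s, and then all the $a$'s. Hence $t_R\le Cd(Mn^{-1/3}+\log d)$. Taking $M=\lceil n^{1/3}\log n\rceil$, we obtain:

**Conclusion 3:** *For infinitely many $d$ there is a cold target with $q=3$ for which every order has $t_\sigma\ge c\,(d/\log d)^{1/4}\,t_R$.*

**Remark.** For cold targets, three values are necessary. If $q=2$, the chain from $0$ moves each coordinate with $x_i^*=1$ exactly once, and the chain from the greatest state moves each remaining coordinate exactly once. List the moves of the first chain (under any scan), followed by those of the second. By (2) and Conclusion 1, the resulting order has $t_\sigma=d$.

## 4. General Cold Targets.

Now let $\pi$ be any cold target. We shall define a single integer $h$, depending only on $\pi$, and bound both kinds of scan in terms of it.

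### 4.1. A ladder of comparison states.

We consider the chain from $0$; the other extreme chain is handled by reversing all inequalities. Let $\mathcal B=\{z\in\mathbf Z^d:0\le z\le x^*\}$, and for $z\in\mathcal B$ put
$$F_i(z)=\max\{F_i(y):y\in\mathcal X,\ y_{-i}\le z_{-i}\}.$$
By (2), this agrees with the earlier definition on $\mathcal X\cap\mathcal B$ and is at most $x_i^*$. It is non-decreasing in $z$, and does not depend on $z_i$.

A *word* is a finite sequence of coordinate indices. Let $z\cdot w$ be the result of starting at $z$ and, for each letter $i$ of $w$ in turn, replacing coordinate $i$ of the current vector $x$ by $\max(x_i,F_i(x))$. Then $z\cdot w$ lies in $\mathcal B$ and is non-decreasing in $z$, and $0\cdot w$ is the state of the modal chain after the updates $w$. Moreover,
$$z\cdot w\le z\cdot w'\quad\text{whenever $w$ is a subsequence of $w'$.}\tag{5}$$
This is a deterministic counterpart of the censoring inequality of Peres and Winkler (2013).

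Let $\xi_1,\ldots,\xi_d$ be independent, each equal to $\infty$ with probability $1/2$ and otherwise uniform on $[0,1]$. Let $w(\xi)$ list the indices with finite $\xi_i$ in increasing order of $\xi_i$, breaking any ties by index. We call a random word with the law of $W=w(\xi)$ a *half-sweep*. Cutting a uniform permutation at an independent Binomial$(d,1/2)$ position produces two (dependent) half-sweeps.

Set $\epsilon=d^{-4}$. Define non-random vectors $0=z_0\le z_1\le\cdots$ in $\mathcal B$ by
$$z_{k+1,i}=\max\big\{v:\ \mathbf P\big((z_k\cdot W)_i\ge v\big)\ge\epsilon\big\}.\tag{6}$$
Writing $\sigma^L$ for $L$ repetitions of an order $\sigma$, we have
$$\mathbf P(z_k\cdot W\not\le z_{k+1})\le d\epsilon,\tag{7}$$
$$z_k\cdot w\le z_{k+m}\quad\text{for every word $w$ of length }m,\tag{8}$$
$$z_k\cdot\sigma^d\ge z_{k+1}\quad\text{for every order }\sigma.\tag{9}$$
Here (7) is a union bound. For $m=1$, (8) follows from (5), because $W$ contains any given letter with probability $1/2$; the general case follows by induction. Finally, (9) holds because every possible value of $W$ is a subsequence of $\sigma^d$.

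By (8), there is a least index $h^\uparrow$ with $z_{h^\uparrow}=x^*$. Define $h^\downarrow$ symmetrically, and let $h=\max(h^\uparrow,h^\downarrow)\ge1$.

### 4.2. Deterministic-scan version.

Let $\sigma$ be a uniformly random order, and let $S$ be the least integer with $0\cdot\sigma^S=x^*$. The same $\sigma$ is used in every sweep, so the sweeps are not independent. We avoid this difficulty by comparing with the $z_k$, which do not depend on $\sigma$. We may assume $h^\uparrow\ge1$, since otherwise $S=0$.

We first bound $S$ from below. Call $k<h^\uparrow$ *fast* if $z_k\cdot\sigma\not\le z_{k+2}$. Cutting $\sigma$ into two half-sweeps and applying (7) to each, we see that $k$ is fast with probability at most $2d\epsilon$.

A sweep started below $z_k$ ends below $z_{k+2}$ if $k$ is not fast, and below $z_{k+d}$ in any case, by (8). Following these upper bounds from $k=0$, we meet each fast index at most once. So if there are $K$ fast indices, then $2S+dK\ge h^\uparrow$. Markov's inequality gives
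$$\mathbf P(S<h^\uparrow/4)\ \le\ \mathbf P(dK>h^\uparrow/2)\ \le\ 4d^2\epsilon.\tag{10}$$

For the upper bound, write $\sigma=w(\theta)$, where $\theta_1,\ldots,\theta_d$ are independent and uniform on $[0,1]$. For a set $A\subseteq([0,1]\cup\{\infty\})^d$ with $\mathbf P(\xi\in A)>0$, let
$$D_A(\theta)=\min_{\zeta\in A}\ \#\big\{i:\zeta_i\notin\{\theta_i,\infty\}\big\}.$$
(We need only sets defined by finitely many linear inequalities, so measurability is automatic.) We claim that
$$\mathbf E\,2^{D_A(\theta)}\ \le\ 1/\mathbf P(\xi\in A).\tag{11}$$

The proof follows the induction method of Talagrand (1995). Dimension zero is trivial. For the inductive step, let $p(v)$ be the probability of the section of $A$ at last coordinate $v$, and put
$$g=\max\big(p(\infty),\ \tfrac12\sup_vp(v)\big)>0.$$
We may choose $\zeta_d=\theta_d$ or $\zeta_d=\infty$ at no cost, and any other $\zeta_d$ at cost 1. The induction hypothesis therefore gives
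$$\mathbf E\big[2^{D_A(\theta)}\,\big|\,\theta_d\big]\ \le\ 1/\max(p(\theta_d),g).$$
Write $\max(p(\theta_d),g)=g(1+y)$, so that $0\le y\le1$. Since $1/(1+y)\le1-y/2$, we get
$$\mathbf E\,2^{D_A(\theta)}\le(1-\tfrac12\mathbf Ey)/g.$$
On the other hand,
$$\mathbf P(\xi\in A)=\tfrac12p(\infty)+\tfrac12\mathbf E\,p(\theta_d)\le g\,(1+\tfrac12\mathbf Ey).$$
The product of these two bounds is at most 1, proving (11).

Apply (11) to $A=\{\zeta:(z_k\cdot w(\zeta))_i\ge z_{k+1,i}\}$, which has probability at least $\epsilon$ by (6). By Markov's inequality, $D_A(\theta)\le8\log_2d$ with probability at least $1-\epsilon$.

If $\zeta$ attains $D=D_A(\theta)$, then $w(\zeta)$ consists of $D$ exceptional letters separating $D+1$ (possibly empty) subsequences of $\sigma$. It is therefore a subsequence of $\sigma^{2D+1}$. Setting $L=\lceil16\log_2d\rceil+1$, using (5), and summing over $i$, we obtain
$$\mathbf P(z_k\cdot\sigma^L\not\ge z_{k+1})\le d\epsilon.$$
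Let $K'$ count the indices $k<h^\uparrow$ for which this failure occurs. Using (9) at those indices gives $S\le Lh^\uparrow+dK'$, so
$$\mathbf P\big(S>(L+1)h^\uparrow\big)\le d^2\epsilon.\tag{12}$$

The events in (10) and (12), for the two extreme chains together, have probability at most $10d^2\epsilon\le1/d$. Outside them, Conclusion 1 gives $h/4\le\lceil t_\sigma/d\rceil\le(L+1)h$. Since $t_\sigma\ge d$, we have:

**Conclusion 4:** *For a cold target, all but a fraction $1/d$ of the orders satisfy $hd/8\le t_\sigma\le C\,hd\log d$.*

### 4.3. Random-scan upper bound.

Let $I_1,I_2,\ldots$ be independent uniform letters from $\{1,\ldots,d\}$. Let $A$ consist of a fraction $p>0$ of the orderings of some fixed set of $m$ letters. Let $T_A$ be the least $t$ for which $I_1\cdots I_t$ contains a member of $A$ as a subsequence. With $\lambda=(1-\frac1{2d})^{-1}$, we claim that
$$\mathbf E\,\lambda^{T_A}\ \le\ (m+1)/p.\tag{13}$$
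(This is similar in spirit to the results on spread families of Frankston et al., 2021, but it has a direct proof.)

The case $m=0$ is trivial. For $m\geq 1$, let $p_i$ be the fraction of the orderings beginning with $i$ which belong to $A$. These $m$ numbers have average $p$. Put $\gamma=pm/(m+1)$ and $J=\{i:p_i\ge\gamma\}$, so that $J$ is non-empty.

The waiting time $T$ for a letter of $J$ is geometric, with $\mathbf E\lambda^T=|J|/(|J|-\frac12)$. The letter obtained is uniform on $J$ and independent of $T$. Applying the induction hypothesis to the remaining $m-1$ letters gives
$$\mathbf E\,\lambda^{T_A}\ \le\ \frac{m}{|J|-\frac12}\sum_{i\in J}\frac1{p_i}.$$
The $m$ numbers $y_i=p_i/\gamma-1$ sum to 1, and $J$ indexes the non-negative ones. So $y:=\sum_{i\in J}y_i\ge1$, and
$$\sum_{i\in J}\frac\gamma{p_i}\ =\ |J|-\sum_{i\in J}\frac{y_i}{1+y_i}\ \le\ |J|-\frac y{1+y}\ \le\ |J|-\frac12.$$
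Hence $\mathbf E\lambda^{T_A}\le m/\gamma$, which is (13).

Now take $A=\{\sigma:(z_k\cdot\sigma)_i\ge z_{k+1,i}\}$. A uniform permutation contains a half-sweep, so $p\ge\epsilon$ by (5) and (6). Since $\lambda\ge e^{1/(2d)}$, (13) gives
$$\mathbf P\big(T_A>\lceil14d\log d\rceil\big)\ \le\ (d+1)\,d^{-3}\ \le\ 1/(2d).$$
Summing over $i$, a block of $\lceil14d\log d\rceil$ random updates takes $z_k$ to a vector at least $z_{k+1}$ with probability at least $1/2$. Successive blocks are independent, and a failed block never lowers the chain. Therefore $\mathbf EN^\uparrow\le2h^\uparrow\lceil14d\log d\rceil$, and likewise for $N^\downarrow$. By Conclusion 1,
$$t_R\ \le\ C\,hd\log d.\tag{14}$$

### 4.4. Removing repeated updates.

The relay profits from repeated updates after about $d^{2/3}$ steps. We now show that, up to a logarithmic factor, no cold target can profit from them sooner.

Fix $z\in\mathcal B$ and $0<\tau\le1/4$. Let $\Pi_1,\ldots,\Pi_d$ be independent rate-one Poisson processes on $[0,\tau]$. Let $V$ be the word listing, in time order, the indices of all their points. We claim that $V$ can be coupled with a half-sweep $W$ so that
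$$\mathbf P(z\cdot V\not\le z\cdot W)\ \le\ \frac1d+16\,d\,\tau^3\log d.\tag{15}$$
Note that $V$ has about $d\tau^2/2$ repeated letters, while $W$ has none. A birthday argument which simply excludes repeats would thus require $\tau=O(d^{-1/2})$.

Put $G_j(x)=\max(z_j,F_j(x))$. Along any word applied to $z$ the vectors increase, so updating $j$ at the current vector $x$ gives it exactly the value $G_j(x)$. The key property is that $G_j(x)$ does not depend on $x_j$.

*The coupling.* The last point of $\Pi_i$ has sub-probability density $e^{-(\tau-r)}\le1/(2\tau)$ at $r\in[0,\tau]$. Let $\xi_i$ be this last point if $\Pi_i$ is non-empty. If $\Pi_i$ is empty, choose $\xi_i$ by extra randomisation, so that overall $\xi_i$ has density $1/(2\tau)$ on $[0,\tau]$ and mass $1/2$ at $\infty$. Do this independently for each $i$. Then $W=w(\xi/\tau)$ is a half-sweep.

Divide $[0,\tau]$ into $n$ equal slots, numbered $1,\ldots,n$. For $1\le s\le n+1$, define:

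- $\mu_i(s)$ to be the last slot before $s$ which contains a point of $\Pi_i$;
- $\nu_i(s)$ to be the slot containing $\xi_i$, if that slot is before $s$.

Each is set to 0 if there is no such slot.

Call $i$ *closed at $s$* if $\Pi_i$ is non-empty and lies entirely in slots before $s$, and *open at $s$* otherwise. For closed $i$ we have $\mu_i(s)=\nu_i(s)$. Let $\mathcal G_s$ be the $\sigma$-field recording which $i$ are closed at $s$, together with their values $\nu_i(s)$. These $\sigma$-fields increase with $s$. Since $\mathcal G_s$ is generated by one function of each pair $(\Pi_i,\xi_i)$, these pairs remain independent given $\mathcal G_s$.

Let $1\le a<s$. If $i$ is open and $\mu_i(s)=a$, then $\Pi_i$ has a point in slot $a$ and another in slot $s$ or later. On the other hand, if $\xi_i$ lies in slot $a$ and $\Pi_i$ has no point there, then $\Pi_i$ is empty and $i$ is open. Hence
$$\mathbf P(i\text{ open},\ \mu_i(s)=a)\le\frac{\tau^2}n,\qquad\mathbf P(i\text{ open},\ \nu_i(s)=a)\ge\frac1{2n}-\frac\tau n\ge\frac1{4n}.$$
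So, with $Q=\lfloor1/(4\tau^2)\rfloor\ge1/(8\tau^2)$, every open $i$ satisfies
$$\mathbf P(\nu_i(s)=a\mid\mathcal G_s)\ \ge\ Q\ \mathbf P(\mu_i(s)=a\mid\mathcal G_s),\qquad1\le a<s.\tag{16}$$

*Separating values.* We next define $\mathcal G_s$-measurable integers $u_j(s)\in[z_j,x_j^*]$, which will separate the two processes. Start with $u_j(0)=z_j$. Given the values for all slots before $s$, set
$$x^\mu(s)=\big(u_i(\mu_i(s))\big)_{i=1}^d,\qquad x^\nu(s)=\big(u_i(\nu_i(s))\big)_{i=1}^d.$$
Let $u_j(s)$ be the least integer $v$ with $\mathbf P\big(G_j(x^\nu(s))\le v\mid\mathcal G_s\big)>d^{-2}$. Then
$$\mathbf P\big(G_j(x^\nu(s))<u_j(s)\ \big|\ \mathcal G_s\big)\le d^{-2}.\tag{17}$$
We claim also that
$$p:=\mathbf P\big(G_j(x^\mu(s))>u_j(s)\ \big|\ \mathcal G_s\big)\le16\,\tau^2\log d.\tag{18}$$

To see this, condition on $\mathcal G_s$, which fixes all the $u_i(a)$ with $a\le s$. For open $i$ and $v>z_i$, sum (16) over the slots $a<s$ with $u_i(a)\ge v$. This gives
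$$\mathbf P(x_i^\nu(s)\ge v\mid\mathcal G_s)\ \ge\ Q\ \mathbf P(x_i^\mu(s)\ge v\mid\mathcal G_s).$$
Thus $x_i^\nu(s)$ stochastically dominates the maximum of $Q$ independent copies of $x_i^\mu(s)$. The same holds for closed $i$, where the two variables equal the same constant.

The coordinates are conditionally independent, so the vector $x^\nu(s)$ dominates the coordinatewise maximum of $Q$ independent copies of $x^\mu(s)$. As $G_j$ is non-decreasing,
$$d^{-2}\ <\ \mathbf P\big(G_j(x^\nu(s))\le u_j(s)\mid\mathcal G_s\big)\ \le\ (1-p)^Q\ \le\ e^{-pQ}.$$
So $p\le2(\log d)/Q$, which proves (18).

*Counting failures.* Call $(j,s)$ *bad* if either of the following occurs:

- $\xi_j$ lies in slot $s$, and the event in (17) occurs;
- $\Pi_j$ meets slot $s$, and the event in (18) occurs.

Because $G_j$ ignores coordinate $j$, the events in (17) and (18) are conditionally independent of $(\Pi_j,\xi_j)$ given $\mathcal G_s$. The expected number of bad pairs is therefore at most
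$$dn\Big(\frac1{2n}\,d^{-2}+\frac\tau n\,16\tau^2\log d\Big)\ \le\ \frac1d+16\,d\,\tau^3\log d.$$

*The comparison.* Suppose that no pair is bad, and that no slot contains two Poisson points. Let $V_s$ and $W_s$ be the parts of $V$ and $W$ lying before slot $s$. We show by induction that
$$z\cdot V_s\le x^\mu(s)\qquad\text{and}\qquad x^\nu(s)\le z\cdot W_s.\tag{19}$$
For $s=1$ all four vectors equal $z$. Assume (19) for $s$. If $V$ updates $j$ in slot $s$, the new value is
$$G_j(z\cdot V_s)\le G_j(x^\mu(s))\le u_j(s).$$
If $W$ updates $j$ in slot $s$, the new value is at least
$$G_j(z\cdot W_s)\ge G_j(x^\nu(s))\ge u_j(s).$$
In each inequality of (19), the coordinates not updated are unchanged on both sides. So (19) holds for $s+1$.

At $s=n+1$, each $i$ either is closed or has $\mu_i(s)=0$. Hence $x^\mu(n+1)\le x^\nu(n+1)$, and (19) gives $z\cdot V\le z\cdot W$. The coupling does not depend on $n$, and the probability that some slot contains two Poisson points tends to 0 as $n\to\infty$. This proves (15).

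### 4.5. Random-scan lower bound.

Let $m=\lfloor\frac18d^{2/3}(\log d)^{-1/3}\rfloor$ and $\tau=m/d$, so that $16d\tau^3\log d\le1/32$. The length of $V$ is Poisson with mean $m$, so for large $d$ it is at least $m$ with probability at least $1/3$. Given this length, the letters are independent and uniform. Combining (5), (7) and (15), we get for every $k$ that
$$\mathbf P\big(z_k\cdot I_1\cdots I_m\not\le z_{k+1}\big)\ \le\ 3\Big(\frac1d+\frac1{32}+d\epsilon\Big)\ \le\ \frac14.\tag{20}$$

By symmetry we may assume $h=h^\uparrow$. Suppose first that $h\ge2$, and let $r=\lfloor h/2\rfloor$. Define $\rho_0=0$ and, for $0\le k<r$,
$$\rho_{k+1}=\min\{t>\rho_k:\ z_{2k}\cdot I_{\rho_k+1}\cdots I_t\not\le z_{2k+1}\}.$$
These stopping times are almost surely finite, since $z_{2k+1}\ne x^*$.

By (8), the update at time $\rho_{k+1}$ leaves the displayed vector below $z_{2k+2}$. By induction, the modal chain from $0$ therefore satisfies $Y_{\rho_k}\le z_{2k}$, and $Y_t\le z_{2k+1}$ for $t<\rho_{k+1}$. Thus $N^\uparrow\ge\rho_r$.

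By (20), each increment $\rho_{k+1}-\rho_k$ is at most $m$ with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the increments exceed $m$. Conclusion 1 then gives $t_R>mr/2\ge mh/6$.

If instead $h=1$, the same bound follows from $t_R>d/2$. Together with (14), this gives:

**Conclusion 5:** *For a cold target, $c\,h\,d^{2/3}(\log d)^{-1/3}\le t_R\le C\,hd\log d$.*

### 4.6. Comparison of the scans.

Eliminating $h$ between Conclusions 4 and 5 yields our main result.

**Conclusion 6:** *There are absolute constants $c,C,d_0>0$ such that the following holds. For every $d\ge d_0$ and every target satisfying (A1)–(A3), there is a set of at least $(1-1/d)\,d!$ orders $\sigma$ on which*
$$\frac{c}{\log d}\ \le\ \frac{t_\sigma}{t_R}\ \le\ C\,d^{1/3}(\log d)^{4/3}.$$
*Any two orders $\sigma,\sigma'$ in this set also satisfy $t_\sigma\le C(\log d)\,t_{\sigma'}$.*

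These bounds involve neither $q$, nor $\min_{x\in\mathcal X}\pi(x)$, nor the interaction graph.

## 5. Discrete Plateau Example.

It remains to check that the factor $\log d$ in the lower bound is needed. Independent coordinates already show this for a run of one sweep. The following variant of the staircase shows it for runs of any length.

Let $M\ge2$ and
$$\mathcal X=\{x\in\{0,\ldots,M\}^d:\ |x_i-x_j|\le1\text{ for all }i,j\}.$$
Let $\pi\propto\exp(\beta\sum_ix_i)$, with $\beta$ as in (1). The set $\mathcal X$ is closed under $\vee$ and $\wedge$, and $F_i(x)=\min(M,\,1+\min_{j\ne i}x_j)$. So $\pi$ is cold, with $x^*=(M,\ldots,M)$.

Each sweep raises $\min_ix_i$ by at least 1 until it reaches $M$. Hence $t_\sigma\le Md$, and by symmetry $t_\sigma$ does not depend on $\sigma$.

A single update raises the minimum by at most 1. When the minimum first equals $\ell$, every coordinate is at most $\ell+1$, and so must be updated before the minimum reaches $\ell+2$. Under random-scan, $N^\uparrow$ is therefore at least a sum of $\lfloor M/2\rfloor$ coupon-collector times. For large $d$, each of these exceeds $\frac12d\log d$ with probability at least $3/4$. Markov's inequality, used as in Subsection 4.5, gives $t_R\ge cMd\log d$. Thus:

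**Conclusion 7:** *For the discrete plateau with any $M\ge2$, all fixed orders have the same convergence time, and $t_R\ge c(\log d)\,t_\sigma$.*

**Remark.** The original staircase would not serve here. Index the move raising $x_i$ to height $k$ by $(k,\,d-i+k)$. In continuous time, the modal random-scan chain then becomes last passage percolation in a half-quadrant, with independent rate-one exponential weights. The passage time from $(1,1)$ to $(d,d)$, divided by $d$, tends to 4 in probability (Baik et al., 2018). So the ratio simulated by Roberts and Rosenthal tends to 4.

## 6. Discussion.

For cold targets, our results say how much of the staircase's behaviour is general. Its insensitivity to the order survives up to a factor $O(\log d)$, for all but a fraction $1/d$ of the orders. An advantage over random-scan which is shared by all orders can be as large as a multiple of $\log d$, and no larger. But there need be no advantage at all. The largest possible value of $\min_\sigma t_\sigma/t_R$ over cold targets is $d^{1/3+o(1)}$, as $d\to\infty$ through even values.

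Some exceptional orders must be allowed in Conclusion 6. The sequence of dependencies of He et al. (2016) is cold when its parameter is large, and it has one order with $t_\sigma=d$, while $t_R$ is of order $d^2$.

The relay shows that the positive-association rule of thumb cannot be made into a general theorem about convergence times. This is so even if the user may choose the best order, or reshuffle after each sweep. There is no conflict with Roberts and Sahu (1997), whose theorem concerns asymptotic rates for Gaussian targets, and we make no claim about asymptotic rates here.

Two questions remain. The first is whether the factor $(\log d)^{4/3}$ in Conclusion 6 can be removed. The second is whether similar bounds hold for MTP₂ targets without (A2) and (A3). Our proofs use the pathwise inequality (5), whereas at general temperatures censoring gives only an inequality between distributions. For that larger class, the examples above show that the factors $\log d$ and $d^{1/3}$ are necessary, but we have not proved matching upper bounds.
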